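# The Capacity Region of the Three-Receiver AWGN Broadcast Channel for All Message Requests and Message Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the capacity region of the three-receiver scalar AWGN broadcast channel in which each receiver (i) requests an arbitrary subset of a finite collection of independent messages and (ii) knows an arbitrary subset of the others. This setup has 19 types of messages. Its special case with one private message per receiver has 64 configurations, of which 52 were solved by Asadi, Ong, and Johnson. We give one formula, with four scalar parameters, for the general setup. The inner bound uses Marton coding with random hashes in the cloud center. The outer bound replaces the conditional entropy powers of a code, viewed as functions of the noise variance, by affine functions that this scheme realizes. We also determine the region for every fixed error probability below one, and obtain a strong converse under a per-codeword power constraint. The results extend to any number of receivers, provided that all but the two weakest hold the same set of messages after decoding.

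## I. Introduction

We study the three-receiver additive white Gaussian noise broadcast channel (AWGN BC) with receiver message side information. A message may be requested by several receivers and known in advance to any of the rest. We find the capacity region for every such configuration.

### A. Background

Tuncel [4] solved the BC in which every receiver decodes everything that it does not know. Kramer and Shamai [5] treated two receivers, one of which need not decode everything. Wu [6] found the capacity region of the two-receiver AWGN BC for all requests and side information.

For three receivers, Oechtering, Wigger, and Timo [7] solved certain configurations in which one receiver has no side information and requests only a common message. Unal and Wagner [8] solved the noiseless problem, index coding, for three receivers with arbitrary requests and side information.

### B. Existing Results and Contributions

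The closest work concerns the three-receiver AWGN BC with one private message per receiver. Yoo, Liu, and Xue [9] approximated its capacity region within a constant gap. Asadi, Ong, and Johnson divided its 64 configurations into eight groups and solved six groups [2]. In [1], they gave inner and outer bounds for groups 4 and 7, and these coincide for four members of group 7. Their journal paper [3] has exact results for 52 configurations, including the 46 solved by Sima and Chen [10].

We replace these bounds by the capacity region and remove the restriction to private messages.

1. Theorem 1 gives the three-receiver capacity region for all requests and all message side information. It is the three-receiver counterpart of [6] and the Gaussian counterpart of the three-receiver result in [8].
2. The same theorem gives the region at every error probability $\epsilon<1$, under both average and per-codeword power constraints.
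3. Theorem 4 extends both statements to any number of receivers, when all but the two weakest have the same union of known and requested messages.

The scheme builds on Marton coding [11], its use with side information for two receivers [12], and the index and multiplexing coding of [1]–[3]. The outer bound develops Bergmans' entropy power method [13] using Costa's concavity theorem [14], which has also been used in secrecy converses [15]. It compares entropies at an extra noise level, in the spirit of the auxiliary receivers of Gohari and Nair [16]. The main new step is Lemma 2, which selects this level and produces matching code parameters.

Without side information, the strong converse is due to Fong and Tan [17]. We handle nonvanishing error by the smoothing method of Liu, van Handel, and Verdú [18].

## II. System Model

Receiver $i\in\{1,2,3\}$ observes $Y_i^{(n)}=X^{(n)}+Z_i^{(n)}$, where the noise is i.i.d. $\mathcal N(0,N_i)$ and $0<N_1\le N_2\le N_3$. Logarithms are to base two, $C(q)=\frac12\log(1+q)$, and $[x]^+=\max\{x,0\}$.

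The messages $M_j$, $j\in\mathcal I$, are finitely many independent uniform strings of $\lfloor nR_j\rfloor$ bits. For $\mathcal S\subseteq\mathcal I$, write $M_{\mathcal S}=(M_j)_{j\in\mathcal S}$ and $R(\mathcal S)=\sum_{j\in\mathcal S}R_j$. The codeword $X^{(n)}$ is a function of $M=M_{\mathcal I}$.

Receiver $i$ knows $M_{\mathcal K_i}$ and requests $M_{\mathcal W_i}$, where $\mathcal K_i\cap\mathcal W_i=\emptyset$. Every message is requested by some receiver. Each receiver requests, knows, or ignores a given message, so there are $3^3-2^3=19$ message types.

The *average* power constraint, used in [1], is $\mathbb E\|X^{(n)}\|^2\le nP$. The *per-codeword* constraint is $\|x^{(n)}(m)\|^2\le nP$ for all $m$. Let $P_e^{(n)}$ be the average probability that some receiver errs. A rate tuple is *$\epsilon$-achievable* if there are codes with $\limsup_n P_e^{(n)}\le\epsilon$. The closure of the set of these tuples is the *$\epsilon$-capacity region*. For $\epsilon=0$, it is the capacity region.

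Let $\mathcal D_i=\mathcal K_i\cup\mathcal W_i$ for $i=1,2,3$, and define

$$\mathcal D_0=\mathcal D_2\cap\mathcal D_3,\qquad \mathcal D_{23}=\mathcal D_2\cup\mathcal D_3,$$

$$\mathcal X_2=(\mathcal W_2\cap\mathcal K_3)\setminus\mathcal D_1,\qquad \mathcal X_3=(\mathcal W_3\cap\mathcal K_2)\setminus\mathcal D_1 .$$

The configuration enters the capacity region through nine aggregate rates:

$$
\begin{aligned}
A_i&=R(\mathcal W_i),\quad B_i=R(\mathcal W_i\setminus\mathcal D_0), && i\in\{2,3\},\\
T_k&=R\big(\mathcal I\setminus(\mathcal K_1\cup\mathcal D_k)\big), && k\in\{0,2,3,23\},\\
T&=R(\mathcal I\setminus\mathcal K_1)-\min\{R(\mathcal X_2),R(\mathcal X_3)\}.
\end{aligned}
$$

## III. Three Receivers: Proposed Inner and Outer Bounds

This section states the capacity region, proves matching inner and outer bounds, and compares them with the bounds in [1].

For $P_1,P_2,P_3\ge0$ and $0\le\rho<1$, put

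$$
\begin{aligned}
p_0&=P_1+P_2+P_3+2\rho\sqrt{P_2P_3}, & p_{23}&=P_1,\\
p_2&=P_1+(1-\rho^2)P_3, & p_3&=P_1+(1-\rho^2)P_2 .
\end{aligned}\tag{1}
$$

Call $(P_1,P_2,P_3,\rho)$ *admissible* if $p_0\le P$. For $i=2,3$, let

$$F_i=C\Big(\frac{P-p_i}{p_i+N_i}\Big),\qquad G_i=C\Big(\frac{p_0-p_i}{p_i+N_i}\Big),\qquad \kappa=-\tfrac12\log(1-\rho^2).$$

Let $\mathscr R(P)$ be the set of nonnegative rate tuples that satisfy, for some admissible parameters,

$$T\le C(P/N_1),\qquad T_{23}\le C(P_1/N_1),\tag{2}$$

$$A_i+[T_i-C(p_i/N_1)]^+\le F_i,\qquad i=2,3,\tag{3}$$

$$A_2+B_3\le F_2+G_3-\kappa,\qquad A_3+B_2\le F_3+G_2-\kappa,\tag{4}$$

$$A_2+A_3+[T_0-C(p_0/N_1)]^+\le F_2+F_3-\kappa.\tag{5}$$

This set is closed, since the powers are bounded and (5) keeps $\rho$ away from one.

**Theorem 1.** *For every configuration of requests and message side information, the capacity region of the three-receiver AWGN BC is $\mathscr R(P)$. More generally, for $0\le\epsilon<1$, the $\epsilon$-capacity region is $\mathscr R(P)$ under the per-codeword constraint and $\mathscr R(P/(1-\epsilon))$ under the average constraint.*

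Theorem 1 follows from Theorems 2 and 3 below. Both use an equivalent form of (2)–(5): there exist $r_0,r_2,r_3\ge0$ such that, with $r_{23}=0$,

$$r_2+r_3\ge r_0+\kappa,\tag{6}$$

$$A_i+r_i\le F_i,\qquad B_i+r_i\le r_0+G_i,\qquad i=2,3,\tag{7}$$

$$T\le C(P/N_1),\qquad T_k\le r_k+C(p_k/N_1),\qquad k\in\{0,2,3,23\}.\tag{8}$$

Indeed, adding the appropriate conditions in (6)–(8) gives (2)–(5). Conversely, given (2)–(5), take

$$r_i=F_i-A_i\quad(i=2,3),\qquad r_0=r_2+r_3-\kappa.\tag{9}$$

### A. Proposed Inner Bound

The scheme begins with index coding. Concatenate the messages in $\mathcal X_2$ into one string, and those in $\mathcal X_3$ into another. Replace the shorter string and an equally long prefix of the other by their XOR. Treat the XOR as a message requested by receivers 2 and 3 and known to nobody. Each of these receivers recovers its original bits from the XOR and its side information.

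All affected messages lie in $\mathcal D_0\setminus\mathcal D_1$. The step preserves $A_i$, $B_i$, and $T_k$, and makes the total rate unknown to receiver 1 equal to $T$. The rest of this subsection concerns the resulting messages.

Let $U_0,U_1,U_2,U_3$ be jointly Gaussian with zero means and unit variances. The correlation of $U_2$ and $U_3$ is $\rho$, and all other correlations vanish. Put

$$X=\sqrt{P-p_0}\,U_0+\sqrt{P_1}\,U_1+\sqrt{P_2}\,U_2+\sqrt{P_3}\,U_3.\tag{10}$$

The variances of $X$ given $U_0$, $(U_0,U_i)$, and $(U_0,U_2,U_3)$ are $p_0$, $p_i$, and $p_{23}$, respectively. Thus $F_i=I(U_0,U_i;Y_i)$, $G_i=I(U_i;Y_i|U_0)$, and $\kappa=I(U_2;U_3)$.

The codebook uses hash rates $s_2,s_3\ge0$, bin rates $b_2,b_3\ge0$ with $b_2+b_3=\kappa$, and a small $\delta>0$. For $i=2,3$, assign to each $m_{\mathcal D_i}$ an independent uniform label $g_i(m_{\mathcal D_i})$ from a set of size $\lceil2^{ns_i}\rceil$. The cloud index of $m$ is

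$$c(m)=\big(m_{\mathcal D_0},\,g_2(m_{\mathcal D_2}),\,g_3(m_{\mathcal D_3})\big).$$

For all values of their arguments, generate independent words with i.i.d. $\mathcal N(0,1)$ entries,

$$u_0^{(n)}(c),\qquad u_1^{(n)}(m),\qquad u_i^{(n)}(c,m_{\mathcal D_i},l_i),\quad 1\le l_i\le\lceil2^{n(b_i+\delta)}\rceil,\quad i=2,3.$$

For each $m$, set $c=c(m)$ and select $(l_2,l_3)$ with probability proportional to

$$\Lambda(l_2,l_3)=\prod_{j=1}^n\frac{f_{U_2U_3}(u_{2j},u_{3j})}{f_{U_2}(u_{2j})f_{U_3}(u_{3j})}.$$

This is a likelihood encoder [20], [21]. The selections are made once and become part of the code. The transmitter combines the four selected words by (10) and scales the result by $\sqrt{1-\delta}$. It sends zero instead if the energy exceeds $nP$.

**Theorem 2.** *The region $\mathscr R(P)$ is contained in the capacity region with per-codeword power $P$. For $0\le\epsilon<1$, it is also contained in the $\epsilon$-capacity region with average power $(1-\epsilon)P$.*

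*Proof.* **Choice of hash and bin rates.** Start from (6)–(8), with equality in (6). Set $J_i=C((p_0-p_i)/(p_i+N_2))$, so that

$$G_i\le J_i\le C(p_0/N_1)-C(p_i/N_1),\qquad i=2,3.\tag{11}$$

By (7), $r_i\le r_0+J_i$. Hence

$$\kappa\le\min\{r_2+r_3,\ r_2+J_3,\ J_2+r_3\}.\tag{12}$$

We may also assume $\kappa\le J_2+J_3$. Otherwise, (12) gives $r_i>J_i$ for $i=2,3$. Replace the parameters by $(p_0,0,0,0)$, and $r_i$ by $r_i-J_i$ for $i=2,3$. The new values of $F_i$, $G_i$, and $\kappa$ are $F_i-G_i$, $0$, and $0$. By (11), conditions (6)–(8) remain valid, and we can increase $r_0$ to restore equality in (6).

It follows that $\kappa\le\min\{r_2,J_2\}+\min\{r_3,J_3\}$. Choose

$$0\le b_i\le\min\{r_i,J_i\},\quad b_2+b_3=\kappa,\quad s_2=r_3-b_3,\quad s_3=r_2-b_2.$$

Then $s_2+s_3=r_0$.

**Law of the selected words.** Fix $m$ and the labels. Consider the ideal experiment in which $(l_2,l_3)$ is uniform, the selected words $u_2^{(n)},u_3^{(n)}$ are drawn i.i.d. from $f_{U_2U_3}$, and all other words are drawn independently as before.

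Let $\bar\Lambda$ be the average of $\Lambda$ over the $L\ge2^{n(\kappa+2\delta)}$ pairs. Relative to the original codebook law and counting measure on pairs, the actual and ideal experiments have densities $\Lambda/(L\bar\Lambda)$ and $\Lambda/L$. Their $L^1$ distance is therefore $\mathbb E|\bar\Lambda-1|$.

Put $\Lambda'=\Lambda\,\mathbf 1\{\Lambda\le2^{n(\kappa+\delta)}\}$. By the law of large numbers under $f_{U_2U_3}$, we have $\mu_n:=\mathbb E\Lambda'\to1$. For two distinct pairs, the product of their weights $\Lambda$ has mean one, even when the pairs share a word. Thus the average $\bar\Lambda'$ of the truncated weights satisfies

$$\mathbb E(\bar\Lambda'-1)^2\le2^{-n\delta}+2(1-\mu_n),\qquad \mathbb E|\bar\Lambda-\bar\Lambda'|=1-\mu_n.$$

The distance tends to zero, uniformly in $m$ and the labels, so we may analyze the ideal experiment. There, with probability tending to one, the energy is at most $nP$ and the selected words are jointly weakly $\delta$-typical with each output.

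**Decoding.** Call a word *fresh* if it is not one of the four selected words. Suppose that the fresh words of a candidate correspond to $U_j$, $j\in\mathcal F$, and its other words to $V$. The volume bound for typical sets [22] shows that it is typical with an output $Y^{(n)}$ with probability at most $2^{-n\eta}$, where

$$\eta=\sum_{j\in\mathcal F}h(U_j)-h(U_{\mathcal F}\mid V,Y).$$

Here and in the counts below, we omit terms in the exponents that vanish as $n\to\infty$ and then $\delta\to0$.

Receiver 2 looks for $(c',m'_{\mathcal D_2},l_2')$ whose words $u_0^{(n)},u_2^{(n)}$ are typical with its output. It requires $m'_{\mathcal D_2}$ to agree with its side information, and the first two entries of $c'$ to agree with $m'_{\mathcal D_2}$. Candidates with $m'_{\mathcal D_2}\ne m_{\mathcal D_2}$ form two classes.

- If $c'\ne c(m)$, their number has exponent at most $A_2+s_3+b_2=A_2+r_2$, and $\eta=F_2$.
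- If $c'=c(m)$, then $m'_{\mathcal D_0}=m_{\mathcal D_0}$ and the labels $g_2$ collide. Their expected number has exponent at most $B_2-s_2+b_2=B_2+r_2-r_0$, and $\eta=G_2$.

By (7), the union bound has nonpositive exponent for both classes. Receiver 3 is treated symmetrically.

Receiver 1 looks for $(m',l_2',l_3')$, consistent with its side information, whose four words are typical with its output. Consider $m'\ne m$. If $c(m')\ne c(m)$, the count has exponent at most $T+\kappa$, and $\eta=C(P/N_1)+\kappa$.

If $c(m')=c(m)$, let

$$\Delta=\{i\in\{2,3\}:m'_{\mathcal D_i}=m_{\mathcal D_i}\},\qquad \Gamma=\{i\in\Delta:l_i'=l_i\}.$$

Identify $\emptyset,\{2\},\{3\},\{2,3\}$ with the subscripts $0,2,3,23$. The fresh words are $u_1^{(n)}$ and $u_i^{(n)}$ for $i\in\{2,3\}\setminus\Gamma$. The union bound has exponent at most

$$T_\Delta-\sum_{i\in\{2,3\}\setminus\Delta}s_i+\sum_{i\in\{2,3\}\setminus\Gamma}b_i-C(p_\Gamma/N_1)-\kappa\,\mathbf 1\{\Gamma\ne\{2,3\}\}.$$

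The following table lists all cases.

| $\Delta$ | $\Gamma$ | Upper bound on the exponent |
|---|---|---|
| $\emptyset$ | $\emptyset$ | $T_0-r_0-C(p_0/N_1)$ |
| $\{i\}$ | $\{i\}$ | $T_i-r_i-C(p_i/N_1)$ |
| $\{i\}$ | $\emptyset$ | $T_i-r_i+b_i-C(p_0/N_1)$ |
| $\{2,3\}$ | any | $T_{23}-C(p_{23}/N_1)$ |

The third entry is at most the second, by $b_i\le J_i$ and (11). All exponents at receiver 1 are therefore nonpositive by (8).

Now multiply all message rates by a positive factor less than one, keeping the other parameters fixed. If the aggregate rate appearing in a class is zero, that class is empty. Otherwise its exponent becomes strictly negative. For small $\delta$, the average error probability tends to zero, and so it does for some sequence of deterministic codes. This proves the first statement.

For the second statement, we may assume that some rate is positive. Replace a fraction of the codewords by zero, this fraction being at least $\epsilon$ and tending to $\epsilon$. The average power is then at most $(1-\epsilon)P$, and the error probability is at most $\epsilon+o(1)$. This last device is familiar from point-to-point coding [19]. ∎

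### B. Proposed Outer Bound

**Theorem 3.** *Let $0\le\epsilon<1$. If a rate tuple is $\epsilon$-achievable with per-codeword power $P$, or with average power $(1-\epsilon)P$, then it lies in $\mathscr R(P)$.*

The proof has two parts. We first bound the rates in terms of four functions of the noise variance. We then replace those functions by lines.

Call functions $E_0,E_2,E_3,E_{23}$ on $(0,\infty)$ a *profile* if:

- **(E1)** each is concave, and $t\le E_{23}(t)\le E_i(t)\le E_0(t)\le t+P$ for $i=2,3$;
- **(E2)** $E_0/E_2$ and $E_0/E_3$ are nonincreasing;
- **(E3)** $E_2E_3\ge E_0E_{23}$.

We use two published results. In both, $Z$ and $Z'$ are independent standard Gaussian vectors in $\mathbb R^n$.

*Costa's theorem* [14]. If $V$ has finite second moments and is independent of $Z$, then $t\mapsto2^{2h(V+\sqrt tZ)/n}$ is concave on $(0,\infty)$.

*Borell's reverse hypercontractivity* [23]; see also [18]. For a Borel set $\mathcal B$ of positive measure and $0<\theta<1$,

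$$\mathbb E\ln\Pr\big(\sqrt{1-\theta}\,Z+\sqrt\theta\,Z'\in\mathcal B\mid Z\big)\ge\theta^{-1}\ln\Pr(Z\in\mathcal B).\tag{13}$$

**Lemma 1.** *Under the assumptions of Theorem 3, $T\le C(P/N_1)$, and there is a profile such that*

$$A_i\le\tfrac12\log\frac{P+N_i}{E_i(N_i)},\qquad B_i\le\tfrac12\log\frac{E_0(N_i)}{E_i(N_i)},\qquad T_k\le\tfrac12\log\frac{E_k(N_1)}{N_1}\tag{14}$$

*for $i\in\{2,3\}$ and $k\in\{0,2,3,23\}$.*

*Proof.* Let $\Omega$ be the set of message tuples for which each receiver is correct with probability at least $1/n$. It contains a fraction at least $1-P_e^{(n)}-1/n\ge1-\epsilon-o(1)$ of all tuples. For the rest of this proof, let $M$ be uniform on $\Omega$. Under either power constraint, $\mathbb E\|X^{(n)}\|^2\le n(P+o(1))$.

We have $H(M)=nR(\mathcal I)-O(1)$ and $H(M)-nR(\mathcal I\setminus\mathcal S)\le H(M_{\mathcal S})\le nR(\mathcal S)$. Consequently, for all $\mathcal S,\mathcal S'\subseteq\mathcal I$,

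$$H(M_{\mathcal S}|M_{\mathcal S'})=nR(\mathcal S\setminus\mathcal S')+O(1),\qquad I(M_{\mathcal D_2};M_{\mathcal D_3}|M_{\mathcal D_0})=O(1).\tag{15}$$

**A Fano-type inequality.** Following the method of [18], we show that

$$H(M_{\mathcal W_i}\mid M_{\mathcal K_i},Y_i^{(n)})=o(n),\qquad i=1,2,3.\tag{16}$$

For this step, rescale so that $N_i=1$. Let $q(\cdot\mid m_{\mathcal K_i},y)$ be the law of the decoder's decision when it is fed $y+\sqrt\theta Z'$. Fix $m\in\Omega$, and let $\mathcal B$ be the set of noise vectors for which the decoder is correct. At $y=x^{(n)}(m)+z$, the probability that $q$ assigns to the correct message is $q_z=\Pr(z+\sqrt\theta Z'\in\mathcal B)$.

Put $\psi_z=\Pr(\sqrt{1-\theta}\,z+\sqrt\theta Z'\in\mathcal B)$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of these two Gaussian laws, gives

$$\psi_z^2\le q_z\exp\big((1-\sqrt{1-\theta})^2\|z\|^2/\theta\big)\le q_z\exp(\theta\|z\|^2).$$

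By (13), $\mathbb E\ln(1/q_Z)\le2\theta^{-1}\ln n+\theta n$. Conditional entropy is at most the expected logarithmic loss of $q$. Averaging over $m$ and taking $\theta=n^{-1/2}$ proves (16).

**The profile.** Write $Y(t)=X^{(n)}+\sqrt tZ$, and set

$$E_k^{(n)}(t)=\frac1{2\pi e}\,2^{2h(Y(t)\mid M_{\mathcal D_k})/n}.$$

By Costa's theorem, this is a weighted geometric mean of positive concave functions, and hence is concave. These functions are also nondecreasing and locally bounded uniformly in $n$. By Helly's selection theorem, they converge pointwise along a subsequence to concave functions $E_k$.

The inequalities in (E1) follow from conditioning and the Gaussian maximum entropy bound. For $i=2,3$,

$$E_0^{(n)}(t)/E_i^{(n)}(t)=2^{2I(M_{\mathcal D_i};Y(t)|M_{\mathcal D_0})/n},$$

so data processing gives (E2). The chain rule and (15) give

$$I(M_{\mathcal D_3};Y(t)|M_{\mathcal D_0})\le I(M_{\mathcal D_3};Y(t)|M_{\mathcal D_2})+O(1),$$

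which yields (E3).

**The rate bounds.** For $i=2,3$ and $\mathcal S\subseteq\mathcal D_i$, (15) and (16) imply

$$
\begin{aligned}
nR(\mathcal W_i\setminus\mathcal S)&\le I(M_{\mathcal D_i};Y_i^{(n)}|M_{\mathcal K_i\cup\mathcal S})+o(n)\\
&\le h(Y_i^{(n)}|M_{\mathcal S})-h(Y_i^{(n)}|M_{\mathcal D_i})+o(n).
\end{aligned}
$$

The choices $\mathcal S=\emptyset$ and $\mathcal S=\mathcal D_0$ give the first two bounds in (14).

Every message outside $\mathcal D_1$ is requested by receiver 2 or 3. Therefore $\mathcal K_2\subseteq\mathcal D_1\cup\mathcal X_3$ and $\mathcal K_3\subseteq\mathcal D_1\cup\mathcal X_2$. By degradedness, (16) also holds with $Y_1^{(n)}$ in place of $Y_i^{(n)}$.

If $\mathcal S\supseteq\mathcal X_3$, apply (16) and the chain rule in the order $1,2,3$, using $\mathcal X_2\subseteq\mathcal W_2$. If $\mathcal S\supseteq\mathcal X_2$, use the order $1,3,2$. In either case, $H(M|M_{\mathcal K_1\cup\mathcal S},Y_1^{(n)})=o(n)$. Hence

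$$nR\big(\mathcal I\setminus(\mathcal K_1\cup\mathcal S)\big)\le h(Y_1^{(n)}|M_{\mathcal S})-h(Z_1^{(n)})+o(n).$$

Taking $\mathcal S=\mathcal X_2$ and $\mathcal S=\mathcal X_3$ gives $T\le C(P/N_1)$. Each $\mathcal D_k$, $k\in\{0,2,3,23\}$, contains both sets, so $\mathcal S=\mathcal D_k$ gives the last bound in (14). ∎

**Lemma 2.** *For every profile, there are admissible parameters and $r_0,r_2,r_3\ge0$ satisfying (6) such that the lines $\ell_k(t)=2^{2r_k}(t+p_k)$, with $r_{23}=0$, satisfy*

$$\ell_k(t)\ge E_k(t)\qquad(0<t\le N_2,\ k\in\{0,2,3,23\}),\tag{17}$$

$$\ell_2(N_2)=E_2(N_2),\qquad \ell_3(N_3)=E_3(N_3),\qquad \ell_0(N_3)=E_0(N_3).\tag{18}$$

*Proof.* **Step 1: Candidate lines.** Each function $E_k(t)-t$ is concave and nonnegative on $(0,\infty)$, and hence nondecreasing. Put $a=E_{23}(N_2)-N_2\ge0$. Then $E_{23}(t)\le t+a$ for $t\le N_2$, and the reverse inequality holds for $t\ge N_2$. By (E3),

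$$E_2(t)E_3(t)\ge E_0(t)(t+a),\qquad t\ge N_2.\tag{19}$$

From now on, $k\in\{0,2,3\}$. Set $\nu_2=N_2$, $\nu_0=\nu_3=N_3$, and $e_k=E_k(\nu_k)-\nu_k$. Then $a\le e_i\le e_0\le P$ for $i=2,3$. For a triple $p=(p_0,p_2,p_3)$, not yet required to have the form (1), define

$$\ell_k(t)=E_k(\nu_k)\,\frac{t+p_k}{\nu_k+p_k}.$$

These lines satisfy (18). Increasing $p_k$ raises $\ell_k$ to the left of $\nu_k$. The slope of $\ell_k$ is at least one exactly when $p_k\le e_k$.

Call $(p,\tau)$, with $\tau\ge N_2$, *feasible* if:

- **(F1)** $a\le p_i\le p_0$ for $i=2,3$, and $p_k\le e_k$ for all $k$;
- **(F2)** $\ell_k\ge E_k$ on $(0,N_2]$ for all $k$;
- **(F3)** $\ell_2(\tau)\ell_3(\tau)\ge\ell_0(\tau)(\tau+a)$.

The feasible pairs form a closed set. With $w=\tau+a$ and $d_k=p_k-a$, define the continuous function

$$
\begin{aligned}
\Phi(p,\tau)&=\frac1{\tau+p_2}+\frac1{\tau+p_3}-\frac1{\tau+p_0}-\frac1{\tau+a}\\
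&=\frac{w^2-d_2d_3}{w(w+d_2)(w+d_3)}-\frac1{w+d_0}.
\end{aligned}\tag{20}
$$

**Step 2: A feasible zero of $\Phi$ suffices.** At such a zero, $d_2d_3<w^2$. Set

$$\rho=\frac{\sqrt{d_2d_3}}w,\qquad P_1=a,\qquad P_2=\frac{d_3}{1-\rho^2},\qquad P_3=\frac{d_2}{1-\rho^2}.$$

The equation $\Phi=0$ becomes

$$(w+d_2)(w+d_3)=(1-\rho^2)\,w(w+d_0).\tag{21}$$

Expanding gives $(1-\rho^2)d_0=d_2+d_3+2\rho\sqrt{d_2d_3}$. Thus (1) holds, and the parameters are admissible because $p_0\le e_0\le P$.

Write the slope of $\ell_k$ as $2^{2r_k}$. By (F1), $r_k\ge0$. Condition (F3) and (21) give (6). Condition (F2) and the choice of $a$ give (17).

**Step 3: Feasible pairs from chords.** For $s\ne t$, write the line through $(s,E_k(s))$ and $(t,E_k(t))$ as $x\mapsto\sigma_k(s,t)\,(x+\pi_k(s,t))$. Its slope is at least one, and

$$\pi_k(s,t)=\pi_k(t,s)=E_k(t)/\sigma_k(s,t)-t.$$

By concavity, $\sigma_k$ is nonincreasing in each argument, so $\pi_k$ is nondecreasing in each argument. For $s<t$,

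$$\frac{E_k(t)}{E_k(s)}=1+\frac{t-s}{s+\pi_k(s,t)},$$

and the denominator is positive. Hence (E2) gives $\pi_i(s,t)\le\pi_0(s,t)$ for $i=2,3$.

For $\tau>N_2$ with $\tau\ne N_3$, abbreviate $\pi_k=\pi_k(\nu_k,\tau)$ and put

$$p_k(\tau)=\max\{a,\pi_k\}.$$

We claim that $(p(\tau),\tau)$ is feasible. We have $\pi_3\le\pi_0$, $\pi_2\le\pi_0(N_2,\tau)\le\pi_0$, and $\pi_k\le e_k$. This proves (F1). An extended chord with endpoints in $[N_2,\infty)$ lies above $E_k$ on $(0,N_2]$. Raising its parameter from $\pi_k$ to $p_k(\tau)$ preserves this, which proves (F2).

For (F3), note that $\ell_k(\tau)=E_k(\tau)$ whenever $\pi_k\ge a$. Also, $\ell_3(\tau)\ge E_3(\tau)$ whenever $\tau<N_3$.

*Case 1: $\pi_2\ge a$.* Then $\pi_0\ge a$, so $\ell_2(\tau)=E_2(\tau)$ and $\ell_0(\tau)=E_0(\tau)$. If $\pi_3\ge a$ or $\tau<N_3$, (19) gives (F3). Otherwise $p_3=a$ and $\tau>N_3$. By (19) and (E2),

$$\frac{\ell_3(\tau)}{\tau+a}=\frac{E_3(N_3)}{N_3+a}\ge\frac{E_0(N_3)}{E_2(N_3)}\ge\frac{E_0(\tau)}{E_2(\tau)},$$

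which is (F3).

*Case 2: $\pi_2<a$.* Then $p_2=a$, and (19) gives

$$\frac{\ell_2(\tau)}{\tau+a}=\frac{E_2(N_2)}{N_2+a}\ge\frac{E_0(N_2)}{E_3(N_2)}.$$

By (E2), it suffices to find $t\ge N_2$ with $\ell_0(\tau)/\ell_3(\tau)\le E_0(t)/E_3(t)$.

- If $\tau>N_3$, take $t=N_3$. The ratio $\ell_0/\ell_3$ is nonincreasing because $p_0\ge p_3$.
- If $\tau<N_3$ and $\pi_0\ge a$, take $t=\tau$.
- If $\tau<N_3$ and $\pi_0<a$, take $t=N_3$. The ratio $\ell_0/\ell_3$ is constant because $p_0=p_3=a$.

This proves the claim.

**Step 4: A feasible path.** The map $p(\tau)$ is continuous on its domain, bounded, and coordinatewise nondecreasing. It therefore has one-sided limits, and these give feasible pairs.

If $N_2<N_3$, join the two limits at $\tau=N_3$ by a straight segment. Condition (F1) is preserved by convexity, and (F2) by monotonicity in each $p_k$. At $\tau=N_3$, condition (F3) depends only on $p_2$, which is constant along the segment. So the segment is feasible.

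At $\tau=N_2$, extend the path from $p(N_2+)$ by raising $p_i$ continuously to $\min\{p_0,e_i\}$ for $i=2,3$. This also preserves (F1)–(F3).

We show that $\Phi\le0$ at the resulting endpoint. If $p_2=p_0$ or $p_3=p_0$, this follows from the first line of (20). Otherwise $\ell_2$ and $\ell_3$ both have slope one. Since $\ell_0$ has slope at least one, (F3) gives $(w+d_2)(w+d_3)\ge w(w+d_0)$. The second line of (20) then gives $\Phi\le0$.

**Step 5: The other end of the path.** As $\tau\to\infty$, the chord slopes tend to one by (E1). Thus $p_k(\tau)\to e_k$, and

$$\tau^2\Phi(p(\tau),\tau)\to e_0+a-e_2-e_3.$$

If this limit is positive, the intermediate value theorem gives a feasible zero of $\Phi$, and Step 2 applies.

Otherwise, take $\rho=0$, $r_0=r_2=r_3=0$, and

$$P_1=e_2+e_3-e_0\ge a,\qquad P_2=e_0-e_2,\qquad P_3=e_0-e_3.$$

Then (1) gives $p_k=e_k$, so the parameters are admissible and (6) and (18) hold. Finally, (17) follows from $P_1\ge a$ and the monotonicity noted in Step 1. ∎

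*Proof of Theorem 3.* Apply Lemma 2 to the profile from Lemma 1. In (14), each value of the profile that appears in a denominator equals the value of the corresponding line, by (18). Each value in a numerator is at most that of the corresponding line, by (17) and (18). Thus (14) holds with $\ell_k$ in place of $E_k$. Together with $T\le C(P/N_1)$, these inequalities are (7) and (8). Lemma 2 also supplies (6). ∎

### C. Evaluation of the Proposed Inner and Outer Bounds

We now specialize to private messages, $\mathcal W_i=\{i\}$. We show that the inner bound of [1] for group 7 is tight, whereas both of its bounds for group 4 can be loose.

For admissible parameters, let $d_k=p_k-P_1$. By (1), for every $w$,

$$(w+d_2)(w+d_3)-(1-\rho^2)w(w+d_0)=\big(\rho w-\sqrt{d_2d_3}\big)^2.\tag{22}$$

Taking $w=P_1+N_2$ and $w=P_1+N_3$ gives

$$G_2-\kappa\le\tfrac12\log\frac{p_3+N_2}{P_1+N_2},\qquad G_3-\kappa\le\tfrac12\log\frac{p_2+N_3}{P_1+N_3}.\tag{23}$$

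**Group 7.** The four members left open in [1], [3] have $\mathcal K_2=\emptyset$ and $\mathcal K_3=\{1,2\}$. Here $B_3=R_3$ and $T_2=R(\{1,3\}\setminus\mathcal K_1)$. By (3), (4), and (23), every achievable triple satisfies

$$R_2\le F_2,\quad R_2+T_2\le F_2+C(p_2/N_1),\quad R_2+R_3\le F_2+C(p_2/N_3),\quad R_3\le C(P/N_3).$$

With $\alpha P=p_2$, these are the conditions of the inner bound in [1, Theorem 3], read as non-strict inequalities.

**Group 4.** Let $\mathcal K_3=\{1\}$ and $\mathcal K_1=\mathcal K_2=\emptyset$. Then $A_i=B_i=R_i$, $T=T_0=R_1+R_2+R_3$, $T_2=R_1+R_3$, $T_3=R_2$, and $T_{23}=0$. Take

$$P=12,\qquad (N_1,N_2,N_3)=(1,6,9),\qquad R_2=\tfrac12\log\tfrac32,\qquad R_3=\tfrac12\log\tfrac74.$$

The largest permitted values of $R_1$ are as follows.

| Region | Largest $R_1$ |
|---|---|
| Closure of the inner bound [1, Theorem 1] | $\frac12\log\frac{13}7\approx0.447$ |
| Capacity region | $\frac12\log\frac{64}{21}\approx0.804$ |
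| Outer bound [1, Theorem 2] | $1$ |

The middle value satisfies (2)–(5) with $(P_1,P_2,P_3,\rho)=(0,4,4,\frac12)$. To see that it is optimal, note that $R_3\le F_3$ forces $p_3\le3$. By (4) and (23),

$$\frac{21}8=2^{2(R_2+R_3)}\le\frac{21(p_3+6)}{(p_3+9)(P_1+6)}\le\frac{21}8.$$

Hence $p_3=3$, $P_1=0$, and the square in (22) vanishes at $w=6$. This gives $\rho^2=p_2/12$ and $(1-p_2/12)p_0=2p_2+3$. Since $p_0\le12$, we get $p_2\le3$. Now (3) gives

$$2^{2(R_1+R_2+R_3)}\le\frac{18(p_2+1)}{p_2+6}\le8,$$

which is the stated bound on $R_1$.

For the first row, $(R_2,R_3)$ is an extreme point of the capacity region of receivers 2 and 3 alone. Every component of a time-sharing mixture must therefore attain it. Scheme 2 of [1] cannot, since it would need both $\gamma P\le6$ and $\gamma P\ge27/4$. Scheme 1 attains it only at $\alpha P=3$, where $R_1+R_3\le C(9/4)$.

For the last row, the binding constraints are those of the enhanced channel in [1]. They give $\gamma P\le6$ and $R_1+R_3\le C(6)$.

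## IV. More Than Three Receivers: Proposed Inner and Outer Bounds

Keep the labels 2 and 3 for the two weakest receivers. Replace receiver 1 by any finite nonempty family of *strong receivers*, each with its own side information, requests, and noise variance at most $N_2$. As before, every message is requested by some receiver.

**Theorem 4.** *Suppose that the union of the known and requested messages is the same set $\mathcal D_1$ at every strong receiver. Define $\mathscr R(P)$ by imposing (2)–(5) for each strong receiver, with its own $N_1$ and $\mathcal K_1$, for one common choice of admissible parameters. Then all conclusions of Theorem 1 hold.*

*Proof.* For the inner bound, the sets $\mathcal X_2,\mathcal X_3$ depend on a strong receiver only through $\mathcal D_1$. The choices in (9), the quantities $J_i$, and the hash and bin rates involve neither $N_1$ nor $\mathcal K_1$. Inequality (11) holds for every $N_1\le N_2$. One random code therefore serves all strong receivers, and the analysis of receiver 1 applies to each.

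For the outer bound, define $\Omega$ using all receivers. Every message outside $\mathcal D_1$ is still requested by receiver 2 or 3. The proof of Lemma 1 thus gives its bounds for every strong receiver, with a single profile. The lines in Lemma 2 satisfy (17) on the whole interval $(0,N_2]$, so the same parameters satisfy (6)–(8) for every strong receiver. ∎

In particular, Theorem 4 applies when the two weakest receivers are arbitrary and every other receiver requests all messages that it does not know.

## V. Conclusion

We determined the capacity region of the three-receiver scalar AWGN BC for arbitrary message requests and message side information, at every error probability below one. One Gaussian Marton scheme, preceded by a single XOR step, achieves the capacity region in all configurations. The same formula holds with further strong receivers when all strong receivers hold the same messages after decoding. Unrestricted configurations with four or more receivers, and side information consisting of coded combinations of messages, are not covered.
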